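\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\def\isp{\text{ISP}}
\def\cp{\text{CP}}
\def\R{\mathbb{R}}
\def\diag{\operatorname{diag}}

\begin{document}

\title{Efficiency and stability in the bilateral regulation of off-network pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Internet service provider (ISP) and $n$ content providers (CPs) charge users for a joint service. A regulator sets the per-unit side payment on each ISP--CP link, without knowing the ISP's costs or the CPs' advertising revenues. We ask how low it can bring prices. If only equilibrium is required, the optimum is attainable. For demand derived from a smooth, strictly concave utility, a formula that uses posted prices alone makes every pure Nash equilibrium welfare optimal. If revenue is concave, the same formula gives Ramsey pricing. If the equilibrium must also be stable under every rescaling of gradient adjustment, the optimum is out of reach. Consider any smooth bilateral scheme, with any finite number of messages, that stably implements a nonsingular price function of net costs with positive demands and nonnegative margins. When contents are substitutes, we prove that every CP with a competitor carries a total markup above its Bertrand markup. For linear demand with positive Bertrand demands, this bound is sharp and is approached by one explicit rule. For a single CP, under Rosen's monotonicity condition, we prove a corresponding worst-case bound given by the monopoly price when cost uncertainty is large.
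\end{abstract}

\noindent\textbf{Keywords:} network neutrality, off-network pricing, Ramsey prices, stable implementation.

\section{Introduction}

A user who downloads content buys two services at once, one from a content provider (CP) and one from a last-mile Internet service provider (ISP). Each firm adds its own markup, and the total can exceed what a single owner of both would charge. In a nonneutral network the two firms also exchange a side payment, a practice known as \emph{off-network pricing}. This payment gives a regulator an instrument that needs no public money.

Altman, Hanawal and Sundaresan \cite{AHS} studied two ways to use it, under linear demand. In \emph{ex ante} regulation the payment is fixed before the firms choose their prices. The firms then undo it, and users pay what they would pay in a neutral network. In \emph{ex post} regulation the payment divides the revenue on each link in fixed proportions. With one CP this lowers the price to the integrated monopoly level. With two competing CPs, under a concavity condition, it leaves no pure equilibrium in which both are active.

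These are two choices among many, and they leave the underlying question open: what is the best outcome that regulation of the side payment can produce? We study this question for any number of CPs. As in \cite{AHS}, regulation is \emph{bilateral}: the payment on a link is a price per unit of traffic, and it is set from information about that link only. We add one feature. The ISP has costs, and the regulator observes neither these nor the advertising revenues. A regulator who knew both could simply prescribe marginal-cost prices.

\subsection{Related works on pricing and implementation}

The welfare effects of off-network pricing are compared with those of neutrality in \cite{ET,MSW}, and the irrelevance of a side payment that retail prices can offset is studied in \cite{Gans}. For unregulated sellers of complements, see \cite{BBN}.

Efficient regulation under unknown costs usually relies on knowledge of demand, as in the subsidy of Loeb and Magat \cite{LM} and the balanced transfers of Gradstein \cite{Grad}. The closest precedent for our positive results is the work of Jeon and Hurkens \cite{JH}, who index the access price between competing networks to their retail prices. They obtain the Ramsey outcome without knowledge of demand, but their regulator knows marginal costs. Ours knows neither. Making a player's unit payment depend on the messages of others is an idea from the mechanisms of Hurwicz \cite{Hur}, Walker \cite{Wal} and Varian \cite{Var}. Recent work on budget-balanced transfers in general games \cite{LFO} lets the players commit to the transfers themselves.

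Conflicts between implementation and stability go back to Jordan \cite{Jor}. The closest negative result is due to Healy and Mathevet \cite{HM}. They show that Lindahl and Walrasian allocations cannot be implemented with contractive best responses and one-dimensional messages, and that further dimensions remove the obstacle. In our bilateral setting, and for our stability notion, no finite number of messages removes it. We also identify how far from efficiency one must stay.

Our stability notion is based on the positive definite adjustment processes of Hopkins \cite{Hop}, which So and Ma \cite{SM} use to define uniform stability. Deriving comparative statics from stability is Samuelson's correspondence principle \cite{Sam}. Combining an envelope identity with participation constraints is familiar from Myerson and Satterthwaite \cite{MS}, although our firms have complete information.

\subsection{Objective and contributions}

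Our objective is to find what bilateral regulation can achieve, with and without a stability requirement. Write $p^s_i$ and $p^c_i$ for the prices that the ISP and CP $i$ charge users, and $p^d_i$ for the unit payment from CP $i$ to the ISP.

\begin{enumerate}
\item \emph{Without stability, the optimum is attainable} (Theorem \ref{thm:ramsey}). Under the rule $p^d_i=p^c_i-(1-\theta)p^s_i$, pure equilibria exist and all of them give the Ramsey demand with index $\theta$. This holds for general smooth concave utility, with concave revenue if $\theta>0$. The case $\theta=0$ is the first best.

\item \emph{With stability, the CPs' markups cannot be removed} (Theorem \ref{thm:barrier}, our main result). Suppose contents are substitutes, and a smooth bilateral scheme stably implements a nonsingular price function of net costs, with positive demands and nonnegative margins. Then every CP with a competitor carries more than its Bertrand markup. This holds even if the regulator knows the demand function. Theorem \ref{thm:single} and Proposition \ref{prop:rules} give related bounds, under other hypotheses, without requiring prices to depend only on net costs.

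\item \emph{The ISP's markup can be removed} (Theorem \ref{thm:optimal}). For linear demand with positive Bertrand demands, the rule $p^d_i=-(1-\varepsilon)p^s_i-\varepsilon p^c_i$ has a stable equilibrium whose traffic is exactly $1/(1+\varepsilon)$ times the Bertrand traffic. The bound in item 2 is therefore sharp in this class.
\end{enumerate}

Section \ref{sec:single} treats one CP and Section \ref{sec:multi} treats several. Section \ref{sec:disc} discusses the scope of the results. The proofs for several CPs are in the appendices. Throughout, equilibrium means pure strategy Nash equilibrium.

\section{The case of a single CP and a single ISP}
\label{sec:single}

We use the following parameters. The firms know all of them. Prices may be negative, and so may $c$ and $p^a$, which are net of ancillary revenues and costs.

\begin{center}
\begin{tabular}{c|p{3.7in}}
\hline\hline
Parameter & Description\\ \hline\hline
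$p$ & Total price per unit paid by users.\\
$d(p)$ & Demand. It is nonincreasing. Where positive, it is $C^2$ with $A(p):=-d'(p)>0$.\\
$c$ & The ISP's cost per unit.\\
$p^a$ & The CP's advertising revenue per unit.\\
$k$ & Net cost of the service, $c-p^a$.\\
$\Pi(p)$ & Joint profit, $(p-k)d(p)$.\\
\hline\hline
\end{tabular}
\end{center}

Play proceeds in three steps.
\begin{enumerate}
\item The regulator announces a \emph{scheme}. It consists of open message sets in finite-dimensional spaces and two $C^2$ functions $P(s,t)$ and $F(s,t)$.
\item The ISP chooses a message $s$ and the CP chooses a message $t$, simultaneously.
\item Users pay $p=P(s,t)$ per unit. The ISP receives $F(s,t)$ of this and the CP receives the rest.
\end{enumerate}
The unit margins are $r=F-c$ and $\sigma=P-F+p^a$, and the utilities are $U_{\isp}=r\,d(P)$ and $U_{\cp}=\sigma\,d(P)$. An equilibrium is \emph{viable} if demand is positive and both margins are nonnegative.

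A \emph{price rule} is a scheme whose messages are the access prices themselves:
\[
s=p^s,\qquad t=p^c,\qquad P=p^s+p^c,\qquad F=p^s+p^d(p^s,p^c).
\]
Ex ante regulation has constant $p^d$. Ex post regulation has $F=\gamma(P+p^a)$ for a weight $\gamma\in(0,1)$, and so uses knowledge of $p^a$. General schemes also allow cost reports, forecasts, and reports about the other firm.

\subsection{Stability}

Let $z=(s,t)$. Let $G=(\nabla_sU_{\isp},\nabla_tU_{\cp})$ be the vector of own gradients, and let $J=D_zG$. Where demand is positive,
\begin{equation}
\label{eq:G1}
G=\big(d\,\nabla_sF-Ar\,\nabla_sP,\ \ d\,\nabla_t(P-F)-A\sigma\,\nabla_tP\big).
\end{equation}
A firm that adjusts its message in an improving direction follows its gradient up to a positive definite rescaling, which the regulator does not control. We therefore consider the dynamics $\dot z=HG(z)$, where $H$ is block diagonal with one symmetric positive definite block for each message. For scalar messages the blocks are just speeds of adjustment.

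An equilibrium with positive demand is \emph{stable} if $J$ is nonsingular and, for every such $H$, the matrix $HJ$ has no eigenvalue with positive real part.

It is \emph{monotone} if $WJ+J^TW$ is negative definite, where the diagonal matrix $W$ gives each firm one positive weight. This is Rosen's condition \cite{Rosen}, which is used in \cite{AHS} to prove convergence. A monotone equilibrium is stable: $W$ commutes with $H$, and $z^TWH^{-1}z$ is a strict Lyapunov function for $\dot z=HJz$.

\subsection{The monopoly bound}

Raising $c$ and $p^a$ by the same amount changes neither net cost nor welfare. We call this a change of \emph{split}. Ignorance of the split alone limits the regulator.

\begin{thm}
\label{thm:single}
Fix $k=c_0-p^a_0$, and suppose that $\Pi$ is nondecreasing on $[k,p^M]$, where $p^M>k$ is a monopoly price. Consider any scheme. Suppose that for each $\tau\in[0,L]$ it has a viable equilibrium $z(\tau)$ at $(c,p^a)=(c_0+\tau,\,p^a_0+\tau)$. Suppose that $z(\tau)$ is continuous in $\tau$ and monotone with weights independent of $\tau$. Then
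\[
\max_{0\le\tau\le L}P(z(\tau))\ \ge\ \min\{k+L,\ p^M\}.
\]
\end{thm}

\begin{proof}
Let $\bar p$ be the maximum, and assume $\bar p<p^M$. By viability, $p(\tau)=P(z(\tau))$ lies in $[k,\bar p]$, so $\Pi'(p(\tau))\ge0$. Since $J$ is nonsingular, the implicit function theorem shows that $z(\tau)$ is $C^1$. Let dots denote derivatives in $\tau$, and put
\[
\omega_s=\nabla_sP\cdot\dot s,\qquad \omega_t=\nabla_tP\cdot\dot t,\qquad\text{so that }\dot p=\omega_s+\omega_t .
\]
Differentiating $G=0$ and using (\ref{eq:G1}) gives $J\dot z=A\,(-\nabla_sP,\ \nabla_tP)$. Scale the two weights so that $w_s+w_t=1$. Monotonicity gives
\[
0\ge\dot z^TWJ\dot z=A\,(w_t\omega_t-w_s\omega_s),
\]
which is equivalent to $\omega_s\ge w_t\dot p$.

Now follow the CP's equilibrium utility $V(\tau)$. The direct effect of $\tau$ is $d$. The effect of $t$ vanishes by the CP's first order condition. Since $U_{\cp}=\Pi(P)-U_{\isp}$ and $\nabla_sU_{\isp}=0$, the effect of $s$ is $\Pi'(p)\omega_s$. Hence
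\[
\dot V=d(p)+\Pi'(p)\,\omega_s\ \ge\ d(\bar p)+w_t\,\frac{\mathrm d}{\mathrm d\tau}\Pi(p(\tau)).
\]
So $V-w_t\Pi$ increases by at least $L\,d(\bar p)$ over the interval. Viability gives $0\le V\le\Pi(p)\le\Pi(\bar p)$, so $V-w_t\Pi$ stays in $[-w_t\Pi(\bar p),\,w_s\Pi(\bar p)]$. Therefore
\[
L\,d(\bar p)\le\Pi(\bar p)=(\bar p-k)\,d(\bar p),
\]
and $\bar p\ge k+L$.
\end{proof}

\emph{Remarks}: 1) The scheme may be designed with full knowledge of $d$, $k$ and the range of splits.

2) The bound is exact for $L\le p^M-k$. Take scalar messages, $P\equiv k+L$ and $F=c_0+L-s^2+t^2$. Then $(0,0)$ is an equilibrium with margins $L-\tau$ and $\tau$, and $J=-2d\,I$. For larger $L$ and linear demand, Theorem \ref{thm:optimal} with $n=1$ approaches $p^M$.

3) Ex post regulation with one CP yields exactly $p^M$ \cite{AHS}. When $L\ge p^M-k$, no scheme covered by the theorem can guarantee a lower price.

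\section{The case of multiple content providers}
\label{sec:multi}

There are now $n\ge1$ CPs. \emph{Link} $i$ is the pair formed by the ISP and CP $i$.

\begin{center}
\begin{tabular}{c|p{3.7in}}
\hline\hline
Parameter & Description\\ \hline\hline
$p,\ c,\ p^a$ & Vectors of total prices, ISP costs and advertising revenues.\\
$k,\ m$ & Net costs $c-p^a$ and total markups $p-k$.\\
$u(q)$ & The users' gross utility from traffic $q\in\R^n_+$.\\
$d(p)$ & Demand, the maximizer of $u(q)-p\cdot q$ over $\R^n_+$.\\
$A,\ \Delta$ & The matrix $-Dd(p)$ and its diagonal part, where $d(p)>0$.\\
$R(q)$ & Revenue from users, $q\cdot\nabla u(q)$.\\
\hline\hline
\end{tabular}
\end{center}

\subsection{Demand function}

We assume that $u$ is $C^3$ on $\R^n_+$ with negative definite Hessian, that $u(0)=0$, and that $u(q)/|q|\to-\infty$ as $|q|\to\infty$. Demand is then defined at all prices. Where all demands are positive, it is $C^2$ and $A$ is symmetric positive definite.

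Contents are \emph{substitutes} if $A_{ij}\le0$ for $i\ne j$. In that case $A^{-1}$ and $(A+\Delta)^{-1}$ have nonnegative entries, as does the inverse of any positive definite matrix with nonpositive off-diagonal entries \cite{BP}. CP $i$ \emph{has a competitor} at $p$ if $A_{ij}\ne0$ for some $j\ne i$.

Demand is \emph{linear} if $u(q)=q^TA^{-1}b-\frac12q^TA^{-1}q$ for a constant vector $b$ and a constant matrix $A$ of substitutes. Then $d(p)=b-Ap$ whenever this vector is positive. The general demand function of \cite{AHS}, including its treatment of zero demands, is the case $b_i=D_0$, $A_{ii}=\alpha$ and $A_{ij}=-\beta$, with $\alpha>(n-1)\beta$.

Our benchmark is price competition among CPs who buy access at cost. There, CP $i$ sets the \emph{Bertrand markup} $m_i=d_i/A_{ii}$. For linear demand, solving these equations gives
\begin{equation}
\label{eq:bertrand}
m^B=(A+\Delta)^{-1}(b-Ak),\qquad p^B=k+m^B,\qquad d^B=\Delta m^B .
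\end{equation}

\subsection{Bilateral schemes}

A \emph{bilateral scheme} has functions $P_i(s_i,t_i)$ and $F_i(s_i,t_i)$ on each link, as in Section \ref{sec:single}. The ISP chooses all the $s_i$ and CP $i$ chooses $t_i$, simultaneously. With $r_i=F_i-c_i$ and $\sigma_i=P_i-F_i+p^a_i$, the utilities are
\[
U_{\isp}=\sum_i r_i\,d_i(P),\qquad U_{\cp,i}=\sigma_i\,d_i(P).
\]
Note that $r_i+\sigma_i=m_i$. Where all demands are positive, the components of $G$ on link $i$ are
\begin{equation}
\label{eq:G}
\begin{aligned}
G_{s_i}&=d_i\,\nabla_{s_i}F_i-(Ar)_i\,\nabla_{s_i}P_i,\\
G_{t_i}&=d_i\,\nabla_{t_i}(P_i-F_i)-A_{ii}\sigma_i\,\nabla_{t_i}P_i .
\end{aligned}
\end{equation}
Viability is now required on every link. Stability and monotonicity are defined as before, with one block of $H$ for each $s_i$ and each $t_i$. We write $J_i$ for the principal submatrix of $J$ that belongs to link $i$.

\subsection{Ramsey regulation}

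Joint profit is $R(q)-k\cdot q$, and the users' surplus is $u(q)-R(q)$. For $\theta\in[0,1)$, the \emph{Ramsey demand} $q^\theta$ maximizes profit plus $(1-\theta)$ times the users' surplus, namely
\[
\Phi_\theta(q)=\theta R(q)+(1-\theta)u(q)-k\cdot q .
\]
It maximizes welfare among all outcomes that give the firms at least as much joint profit. In particular, $q^0$ is the first best.

\begin{thm}
\label{thm:ramsey}
Let $\theta\in[0,1)$. If $\theta>0$, assume that $R$ is concave. Under the price rule
\begin{equation}
\label{eq:ramsey}
p^d_i=p^c_i-(1-\theta)\,p^s_i,\qquad i=1,\dots,n,
\end{equation}
the following hold.
\begin{itemize}
\item An equilibrium exists.
\item The demand in every equilibrium is $q^\theta$.
\end{itemize}
Both statements remain true if $c\cdot q$ is replaced by a convex $C^1$ cost and each $p^a_iq_i$ by a concave $C^1$ advertising revenue, in the utilities and in $\Phi_\theta$.
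\end{thm}

The proof is in Appendix \ref{app:ramsey}.

\emph{Remarks}: 1) The rule uses no information about demand, costs or advertising. Contents need not be substitutes. There is no zero-demand equilibrium unless zero demand is optimal.

2) When $\theta=0$, each firm is paid the other's price. A firm's own price then selects traffic at a unit revenue that the firm cannot influence, so it acts as a price taker. With constant $p^a$, the CPs earn zero under (\ref{eq:ramsey}) and are indifferent among their prices.

3) The rule is not stable. For linear demand with all demands positive,
\[
J_i=-A_{ii}\begin{bmatrix}2\theta&1+\theta\\1-\theta&0\end{bmatrix}.
\]
The determinant is negative, so adjustment on each link, with the others held fixed, is a saddle at all speeds. We show next that no redesign can repair this at low markups.

\subsection{Stable regulation: the Bertrand bound}

Welfare depends on $(c,p^a)$ only through net cost, so it is natural for the regulator to aim at prices that depend only on $k$. Let $\Omega$ be an open set of pairs $(c,p^a)$. Let $\varphi$ be a $C^1$ function of $k$ with nonsingular Jacobian, so that prices respond to costs. Marginal-cost pricing, $\varphi(k)=k$, is an example.

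A scheme \emph{stably implements} $\varphi$ on $\Omega$ if there is a continuous selection $z(c,p^a)$ of viable, stable equilibria with
\[
P(z(c,p^a))=\varphi(c-p^a)\qquad\text{on }\Omega .
\]
Other equilibria are allowed, and the scheme may depend on $u$, $\varphi$ and $\Omega$.

\begin{thm}
\label{thm:barrier}
Suppose that contents are substitutes and that a bilateral scheme stably implements $\varphi$ on $\Omega$. Fix $(c,p^a)\in\Omega$ and a link $i$, and evaluate all quantities at the selected equilibrium.

(a) If CP $i$ has a competitor, then
\begin{equation}
\label{eq:barrier}
m_i\ >\ \frac{d_i}{A_{ii}}+\sum_{j\ne i}\frac{|A_{ij}|}{A_{ii}}\,r_j\ \ge\ \frac{d_i}{A_{ii}} .
\end{equation}

(b) If CP $i$ has no competitor, and $\Omega$ contains $(c+\tau e_i,\,p^a+\tau e_i)$ for all $\tau\in[0,L]$, then $m_i\ge\min\{L,\ d_i/A_{ii}\}$. Here $e_i$ is the $i$th unit vector.
\end{thm}

The proof is in Appendix \ref{app:barrier}. It first shows that a change of split on link $i$ moves only that link's messages. Stability then determines the direction in which they move, and the first order conditions turn this direction into a bound on the markup.

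\emph{Remarks}: 1) Part (a) holds however small $\Omega$ is. With competing CPs, any open set of cost uncertainty forces the full Bertrand markup.

2) The sum in (\ref{eq:barrier}) is the ISP's opportunity cost of traffic on link $i$. Margins that it earns on rival contents raise the bound further.

For price rules that are meant to work in all markets, we can drop the requirement that prices depend only on net costs. Define the share of its own price increase that each firm keeps:
\[
\theta^s_i=\frac{\partial F_i}{\partial p^s_i},\qquad \theta^c_i=1-\frac{\partial F_i}{\partial p^c_i}.
\]

\begin{prop}
\label{prop:rules}
Consider $C^2$ price rules on $\R^2$ with $\theta^s_i>0$ and $\theta^c_i>0$ everywhere. Suppose that, when the rule of link $i$ is used with a single CP, every viable equilibrium is stable, for every linear demand and all real $c$ and $p^a$. Then $\theta^s_i+\theta^c_i\ge1$ everywhere. Moreover, in any market with substitutes, every equilibrium with all demands positive satisfies $m_i\ge d_i/A_{ii}$.
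\end{prop}

The proof is in Appendix \ref{app:rules}.

\emph{Remark}: The sum $\theta^s_i+\theta^c_i$ equals $2$ for ex ante regulation and $\theta<1$ for the rule (\ref{eq:ramsey}). For ex post regulation it equals $1$, exactly the boundary. There the $2n$ first order conditions involve only the $n$ total prices, which explains the nonexistence found in \cite{AHS}.

\subsection{Stable regulation: an optimal rule}

The next rule has $\theta^s_i=\varepsilon$ and $\theta^c_i=1+\varepsilon$, just on the stable side of the boundary.

\begin{thm}
\label{thm:optimal}
Let demand be linear, let $\varepsilon>0$, and let $\Omega$ be the set of $(c,p^a)$ for which $d^B>0$ in (\ref{eq:bertrand}). Under the price rule
\begin{equation}
\label{eq:optimal}
p^d_i=-(1-\varepsilon)\,p^s_i-\varepsilon\,p^c_i,\qquad i=1,\dots,n,
\end{equation}
the following hold on $\Omega$.
\begin{itemize}
\item There is exactly one equilibrium with all demands positive. Its demand is $d^B/(1+\varepsilon)$.
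\item This equilibrium is viable and monotone, with weights independent of $(c,p^a)$.
\item The rule stably implements a function $\varphi_\varepsilon$, and $\varphi_\varepsilon(k)\to p^B$ as $\varepsilon\to0$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:optimal}. Together with Theorem \ref{thm:barrier}, it determines the limit of stable regulation.

\begin{cor}
\label{cor:frontier}
Let demand be linear, suppose that every CP has a competitor, and fix $(c,p^a)$ with $d^B>0$. Consider all price vectors that bilateral schemes stably implement on neighborhoods of $(c,p^a)$. Their coordinatewise infimum is $p^B$. It is not attained, and the rules (\ref{eq:optimal}) approach it in all coordinates at once.
\end{cor}

\begin{proof}
By (\ref{eq:barrier}), $\Delta m>d=b-Ak-Am$. Thus $(A+\Delta)(m-m^B)>0$. The matrix $(A+\Delta)^{-1}$ is nonnegative with positive diagonal, so $m>m^B$ in every coordinate. Theorem \ref{thm:optimal} gives the rest.
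\end{proof}

\emph{Remarks}: 1) Take the demand of \cite{AHS} with $n\ge2$, $\beta>0$ and equal net costs, and suppose the first best has positive traffic. Put $\lambda=1-(n-1)\beta/\alpha$. Relative to the first best, the outcomes are as follows.
\begin{center}
\begin{tabular}{l|c|c}
\hline\hline
Regime & Traffic & Welfare\\ \hline\hline
Neutral or ex ante (positive demands) & $1/(2+\lambda)$ & $1-\big(\frac{1+\lambda}{2+\lambda}\big)^2$\\
Limit of stable regulation & $1/(1+\lambda)$ & $1-\big(\frac{\lambda}{1+\lambda}\big)^2$\\
Rule (\ref{eq:ramsey}) with $\theta=0$ (unstable) & $1$ & $1$\\
\hline\hline
\end{tabular}
\end{center}
The first row follows from $m=A^{-1}d+\Delta^{-1}d$. The second row also bounds the welfare of every stably implemented price vector, symmetric or not. Indeed, the welfare loss is $\frac12m^TAm$, and $m\ge m^B$ together with $Am^B\ge0$ gives $m^TAm\ge(m^B)^TAm^B$. As contents become close substitutes, $\lambda\to0$. Stable regulation then doubles the neutral traffic and recovers almost all of the welfare loss.

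2) Under (\ref{eq:optimal}) the ISP's equilibrium price is $p^s=\frac12A^{-1}b+c/(2\varepsilon)$. For small $\varepsilon$, the two access prices can therefore be large and of opposite signs. Such sensitivity to the split is unavoidable near the Bertrand bound, by identity (\ref{eq:key}) below.

3) Like ex ante regulation, the rule (\ref{eq:optimal}) also has zero-demand equilibria, in which all firms charge very high prices.

\section{Discussion}
\label{sec:disc}

With several CPs, the comparison in \cite{AHS} favored ex ante regulation, which leaves users as they are under neutrality. A regulator can do much better by indexing the side payment to the access prices. The Ramsey optimum can be made the only equilibrium demand, with no information at all. Once stability is required, the two markups behave differently. Under linear demand the ISP's markup can be made arbitrarily small, although the ISP is a monopolist. Within the class of schemes studied here, the Bertrand markup remains, and it is small only when CPs compete closely.

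The lower bounds concern smooth, static, bilateral schemes, and stability under all rescalings of the gradient. They do not exclude schemes that use past traffic, that let a third firm finance incentives on a link, or that are tuned to one known adjustment process. The bound of Theorem \ref{thm:barrier} holds for nonlinear demand, but we have proved it sharp only for linear demand. We have not considered mixed equilibria, collusion or investment.

\appendix

\section{Proof of Theorem \ref{thm:ramsey}}
\label{app:ramsey}

For a vector $g$, write $g\preceq_q0$ if $g\le0$ and $g_i=0$ whenever $q_i>0$. A concave $C^1$ function is maximized over $\R^n_+$ at $q$ if and only if its gradient at $q$ satisfies this relation. The relation is preserved by nonnegative linear combinations. In the nonlinear version of the theorem, read $c$ and $p^a$ in the gradients below as marginal values at the demand under discussion.

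The function $\Phi_\theta$ is strictly concave. Concavity of $u$ gives $R\le u$, so $\Phi_\theta$ is at most $u$ plus an affine function and tends to $-\infty$. Hence $q^\theta$ exists and is unique.

\emph{Users.} We have $q=d(p)$ if and only if
\begin{equation}
\label{eq:users}
\nabla u(q)-p\preceq_q0 .
\end{equation}
In particular, $p\cdot d(p)=R(d(p))$.

\emph{The ISP.} It receives $\theta p^s_i+p^c_i=\theta p_i+(1-\theta)p^c_i$ per unit on link $i$. Its utility at demand $q$ is therefore
\[
\theta R(q)+(1-\theta)\,p^c\cdot q-c\cdot q,
\]
which is concave in $q$. Given $p^c$, it can induce any $q\in\R^n_+$ by setting $p^s=\nabla u(q)-p^c$. So it is playing a best response if and only if
\begin{equation}
\label{eq:isp}
\theta\nabla R(q)+(1-\theta)p^c-c\preceq_q0 .
\end{equation}

\emph{The CPs.} The utility of CP $i$ is $(1-\theta)p^s_iq_i+p^a_iq_i$, which is concave in $q_i$ and involves $p^c_i$ only through $q_i$. Given the other prices, CP $i$ can induce any $q_i=\zeta>0$. To see this, let
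\[
\psi(\zeta)=\max\Big\{u(q)-\sum_{j\ne i}p_jq_j:\ q\ge0,\ q_i=\zeta\Big\}.
\]
This function is finite and concave on $[0,\infty)$. If $p_i$ is a supergradient of $\psi$ at $\zeta>0$, the maximizer defining $\psi(\zeta)$ also maximizes $u(q)-p\cdot q$, so $d_i(p)=\zeta$. By continuity of the CPs' utilities at $q_i=0$, all CPs are playing best responses if and only if
\begin{equation}
\label{eq:cps}
(1-\theta)p^s+p^a\preceq_q0 .
\end{equation}

At an equilibrium, add (\ref{eq:isp}), (\ref{eq:cps}), and $(1-\theta)$ times (\ref{eq:users}). The prices cancel and leave $\nabla\Phi_\theta(q)\preceq_q0$. Thus $q=q^\theta$.

Conversely, put $q=q^\theta$, $p^s=-p^a/(1-\theta)$ and $p^c=\nabla u(q)-p^s$. Then (\ref{eq:users}) and (\ref{eq:cps}) hold with equality, and the left side of (\ref{eq:isp}) is $\nabla\Phi_\theta(q^\theta)$. These prices form an equilibrium. \qed

\section{Proof of Theorem \ref{thm:barrier}}
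\label{app:barrier}

We begin with a test for instability. The matrix fact behind it is also Lemma 1 of \cite{SM}.

\begin{lem}
\label{lem:test}
Let $v=(v_s,v_t)$ be a direction in the messages of link $i$, and write $J_iv=(g_s,g_t)$. If $v_s\cdot g_s>0$ and $v_t\cdot g_t>0$, the equilibrium is not stable.
\end{lem}

\begin{proof}
If $x\cdot g>0$, then the matrix
\[
\frac{xx^T}{x\cdot g}+I-\frac{gg^T}{|g|^2}
\]
is symmetric positive definite and maps $g$ to $x$. So there are blocks $H_s,H_t$ with $\diag(H_s,H_t)J_iv=v$. Give every other message the block $hI$. At $h=0$, all rows of $HJ$ outside link $i$ vanish, so $HJ$ has the eigenvalue $1$. By continuity, it has an eigenvalue with positive real part for small $h>0$.
\end{proof}

The selection $z$ is continuous and solves $G=0$ with $J$ nonsingular, so it is $C^1$. Its derivative $\dot z$ in a direction $(\dot c,\dot p^a)$ is the unique solution of
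\begin{equation}
\label{eq:lin}
J\dot z+\Gamma(\dot c,\dot p^a)=0 .
\end{equation}
By (\ref{eq:G}), the components of $\Gamma$ on link $j$ are
\[
\big((A\dot c)_j\,\nabla_{s_j}P_j,\ \ -A_{jj}\,\dot p^a_j\,\nabla_{t_j}P_j\big).
\]
From now on, $\nabla_s$ and $\nabla_t$ refer to link $i$.

\medskip
\emph{Step 1: a change of split on link $i$ moves only link $i$.} Consider the homogeneous linear system
\begin{equation}
\label{eq:aux}
J_iv=(-\xi\,\nabla_sP_i,\ \eta\,\nabla_tP_i),\qquad \nabla_sP_i\cdot v_s+\nabla_tP_i\cdot v_t=0,
\end{equation}
in a direction $v=(v_s,v_t)$ and two scalars $\xi,\eta$. It has one more unknown than it has equations, so it has a nonzero solution $(v,\xi,\eta)$. Let $\hat v$ be $v$ extended by zero to the other links, and put
\[
\delta=\nabla_sF_i\cdot v_s+\nabla_tF_i\cdot v_t .
\]

For $j\ne i$, the components of (\ref{eq:G}) on link $j$ depend on the messages of link $i$ only through $P_i$ and $r_i$. Along $\hat v$, the derivative of $P_i$ is zero and that of $r_i$ is $\delta$. Thus the components of $J\hat v$ on link $j$ are $(-A_{ji}\delta\,\nabla_{s_j}P_j,\ 0)$.

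Since $A$ is invertible, we may define a direction of the parameters by
\begin{equation}
\label{eq:dir}
\dot p^a=\frac{\eta}{A_{ii}}\,e_i,\qquad (A\dot c)_i=\xi,\qquad (A\dot c)_j=A_{ji}\,\delta\quad(j\ne i).
\end{equation}
Then $\hat v$ solves (\ref{eq:lin}) on every link. So $\hat v$ is the derivative of $z$ in this direction.

No total price changes along $\hat v$, so $D\varphi\,(\dot c-\dot p^a)=0$. Since $D\varphi$ is nonsingular, $\dot c=\dot p^a$. If $\eta$ were zero, then $\dot c=\dot p^a=0$, which would give $\xi=0$ and $\hat v=0$. This is excluded, so we may scale the solution to have $\eta=A_{ii}$. Then $\dot c=\dot p^a=e_i$, and (\ref{eq:dir}) gives $\xi=A_{ii}$.

We conclude that $\hat v$ is the derivative of $z$ in the direction $(e_i,e_i)$, and that
\begin{equation}
\label{eq:step1}
J_iv=A_{ii}\,(-\nabla_sP_i,\ \nabla_tP_i),\qquad A_{ji}(\delta-1)=0\quad(j\ne i).
\end{equation}

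\medskip
\emph{Step 2: stability determines a sign.} By (\ref{eq:aux}), we may put
\[
\omega=\nabla_sP_i\cdot v_s=-\nabla_tP_i\cdot v_t .
\]
By (\ref{eq:step1}), both inner products in Lemma \ref{lem:test} equal $-A_{ii}\omega$. Stability therefore gives $\omega\ge0$.

\medskip
\emph{Step 3: the first order conditions.} Setting (\ref{eq:G}) to zero gives
\[
d_i\nabla_sF_i=(Ar)_i\,\nabla_sP_i,\qquad d_i\nabla_tF_i=(d_i-A_{ii}\sigma_i)\,\nabla_tP_i .
\]
Take inner products with $v_s$ and $v_t$ respectively, and add. Using $r_i+\sigma_i=m_i$ and $A_{ij}\le0$, we obtain
\begin{equation}
\label{eq:key}
d_i\,\delta=\Big(A_{ii}m_i-d_i-\sum_{j\ne i}|A_{ij}|\,r_j\Big)\,\omega .
\end{equation}

\medskip
\emph{Step 4: conclusion.} If CP $i$ has a competitor, then (\ref{eq:step1}) gives $\delta=1$. The left side of (\ref{eq:key}) is positive and $\omega\ge0$, so the bracket is positive. Together with $r\ge0$, this proves (a).

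For (b), total prices are constant along the segment, and hence so are $m_i$, $d_i$ and $A$. Suppose $m_i<d_i/A_{ii}$. Steps 1--3 apply at every point of the segment, and the sum in (\ref{eq:key}) vanishes there. So $\delta\le0$ throughout. The derivative of $r_i=F_i-c_i$ along the segment is $\delta-1\le-1$. Viability keeps $r_i$ in $[0,m_i]$, so $L\le m_i$. \qed

\section{Proof of Proposition \ref{prop:rules}}
\label{app:rules}

Drop the index $i$. Fix prices $(x_0,y_0)$, and let $\theta^s,\theta^c$ denote the values at this point. For small $h>0$, take the demand $[x_0+y_0+h-p]_+$. Choose $c$ and $p^a$ so that $r=h\theta^s$ and $\sigma=h\theta^c$ at $(x_0,y_0)$. Then $G=0$ there.

This point is an equilibrium. Against $y_0$, the ISP's utility at price $x$ is
\[
(F(x,y_0)-c)\,[x_0+h-x]_+ .
\]
The function $F$ is increasing in $x$, and $F(x_0-2h,y_0)<c$ for small $h$. So the utility can be positive only on $(x_0-2h,\,x_0+h)$. On that interval its second derivative is $-2\theta^s+o(1)<0$. Hence $x_0$ is a best response. The same argument, with $P-F$ in place of $F$, applies to the CP. Both margins are positive, so the equilibrium is viable.

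At this equilibrium,
\[
J=-\begin{bmatrix}2\theta^s&1+\theta^s-\theta^c\\ 1-\theta^s+\theta^c&2\theta^c\end{bmatrix}+O(h),
\]
so $\det J=(\theta^s+\theta^c)^2-1+O(h)$. If $\theta^s+\theta^c<1$, the determinant is negative for small $h$, and $J$ has a positive eigenvalue. This contradicts stability and proves the first claim.

Now take an equilibrium with all demands positive in a market with substitutes. By (\ref{eq:G}), $(Ar)_j=\theta^s_jd_j>0$ for every $j$, so $r\ge0$. Hence $A_{ii}r_i\ge(Ar)_i=\theta^s_id_i$. Also $A_{ii}\sigma_i=\theta^c_id_i$. Adding gives $A_{ii}m_i\ge(\theta^s_i+\theta^c_i)d_i\ge d_i$. \qed

\section{Proof of Theorem \ref{thm:optimal}}
\label{app:optimal}

Under (\ref{eq:optimal}), the margins are
\[
r=\varepsilon(p^s-p^c)-c,\qquad \sigma=(1-\varepsilon)p^s+(1+\varepsilon)p^c+p^a .
\]
Where all demands are positive, (\ref{eq:G}) becomes
\begin{align*}
G_s&=\varepsilon d-Ar=\varepsilon b+Ac-2\varepsilon Ap^s,\\
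G_t&=(1+\varepsilon)d-\Delta\sigma=(1+\varepsilon)b-\Delta p^a-Bp^s-(1+\varepsilon)(A+\Delta)p^c,
\end{align*}
where $B=(1+\varepsilon)A+(1-\varepsilon)\Delta$. The CPs' prices have cancelled from $G_s$, so
\[
J=-\begin{bmatrix}2\varepsilon A&0\\ B&(1+\varepsilon)(A+\Delta)\end{bmatrix}.
\]
This matrix is nonsingular. The affine system $G=0$ therefore has a unique solution, which is affine in $(c,p^a)$.

At that solution, with $d=b-Ap$, we have
\[
r=\varepsilon A^{-1}d,\qquad \sigma=(1+\varepsilon)\Delta^{-1}d .
\]
Substituting these in $d=b-Ak-A(r+\sigma)$ gives
\[
(1+\varepsilon)(I+A\Delta^{-1})\,d=b-Ak .
\]
By (\ref{eq:bertrand}), $d=d^B/(1+\varepsilon)>0$. So $d$ is the true demand at these prices, and $r,\sigma>0$. Every equilibrium with all demands positive solves $G=0$, so no other candidate exists.

We next check all deviations, including those that drive some demands to zero. Since $r=\varepsilon p-2\varepsilon p^c-c$, the ISP's utility at any induced demand $q$ is
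\[
\varepsilon R(q)-(2\varepsilon p^c+c)\cdot q .
\]
This is strictly concave in $q$. It is stationary at $q=d$, because $G_s=0$ and $A$ is invertible. So the ISP has no profitable deviation.

For CP $i$, let $p$ be any price vector and put $\nu=p-\nabla u(d(p))$. By (\ref{eq:users}), $\nu\ge0$, and $\nu_i=0$ if $d_i(p)>0$. Also $d(p)=b-Ap+A\nu$. Hence, whenever $d_i(p)>0$,
\[
d_i(p)=(b-Ap)_i+\sum_{j\ne i}A_{ij}\nu_j\le(b-Ap)_i .
\]
Any deviation with positive utility therefore earns at most $\sigma_i\,(b-Ap)_i$. This is a concave quadratic in $p^c_i$. It is stationary at the candidate, where it equals the CP's positive utility. So CP $i$ has no profitable deviation, and the candidate is a viable equilibrium.

Give the ISP the weight $w$ and each CP the weight $1$. Then
\[
-(WJ+J^TW)=\begin{bmatrix}4w\varepsilon A&B^T\\ B&2(1+\varepsilon)(A+\Delta)\end{bmatrix}.
\]
The lower right block is positive definite, and its Schur complement is positive definite for large $w$. The equilibrium is therefore monotone, and hence stable. The choice of $w$ depends only on $A$ and $\varepsilon$.

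Finally, the equilibrium price is
\[
\varphi_\varepsilon(k)=A^{-1}\Big(b-\frac{\Delta(A+\Delta)^{-1}(b-Ak)}{1+\varepsilon}\Big).
\]
Its Jacobian is a product of nonsingular matrices. As $\varepsilon\to0$, it tends to $A^{-1}(b-d^B)=p^B$. \qed

\end{document}
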